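# Measurements per Jump in the Linear Model with Slowly Switching Markov or Hidden Markov Signal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many measurements one jump of the signal costs in the Gaussian linear model, when the signal is a rarely switching finite-state Markov chain or a function of one. Let $n$ be the length of the signal and $k$ its expected number of jumps, with $\log^6 n\le k\ll n$. Earlier guarantees for efficient, noise-stable recovery require order $k\log(n/k)$ measurements. We show that the cost per jump is a constant, and we determine it. With equal scale factors, the sharp threshold for algorithms based on matrix–vector products is $c_\star k$, where $c_\star$ is determined by the smoothing error of the chain in white noise. For the symmetric binary chain, $c_\star\approx2.259$. With a staircase of scale factors, the threshold is $2k$ for every chain. It is attained in polynomial time, and no estimator does better. The converse also shows that the single-symbol replica formula proposed for the minimum mean square error (MMSE) of this model fails for slow chains.

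## I. Introduction

In the linear model, a signal $X\in\mathbb R^n$ is estimated from $m$ noisy random linear combinations of its entries. Truong [1] studied this model with Markov and hidden Markov priors. The replica calculation there reduces it to a scalar Gaussian channel in which the previous symbol is known. For a symmetric binary chain, only the occurrence of a flip is then in doubt. The calculation thus treats a chain with $k$ flips like an i.i.d. binary vector with $k$ nonzero entries, for which approximate message passing (AMP) needs about $2k\log(n/k)$ measurements [2].

We ask what a jump really costs when the chain switches rarely. The answer contains no logarithm. An isolated nonzero entry is either found or missed, but a jump can be located gradually. Moving it by $d$ positions changes the signal by order $\sqrt d$ in Euclidean norm, so each halving of the error reveals two bits of its position. The same measurements can then be reused at every scale.

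### A. Related Work

For signals with $k$ jumps, total variation minimization needs order $\sqrt{nk}$ Gaussian measurements in the worst case, up to logarithms [3]. Order $k\log^2n$ suffices when the jumps are well separated [4]. Xu and Fan [5] gave a stable polynomial-time algorithm with order $k\log(n/k)$ measurements, the best earlier bound we know of. These results allow deterministic signals with arbitrary levels, whereas we use a known prior on a finite alphabet.

Message passing for Markov or piecewise constant signals was developed in [6]–[8]. The principle that the AMP threshold is a supremum of normalized denoising risks appears in [8], [9]. State evolution for non-separable Lipschitz denoisers is proved in [10], [11] with $m/n$ and the number of iterations fixed. Li and Wei [12] allow many iterations for sparse and robust regression. In our setting $m/n$ may vanish, the denoiser is non-separable, and order $\log n$ iterations are used.

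For direct noisy observations of a slow chain, the order of the smoothing error is studied in [13]. Kaddouri and Ndaoud [14] give bounds for the binary chain that are sharp up to constants. The filtering and smoothing errors of the random telegraph signal are due to Wonham [15] and Yao [16]; see also [17]. Estimating one jump in white noise is a classical problem [18].

Our proofs borrow Gaussian conditioning [19], [20], orthogonalized iterates as in the "long AMP" of [11], and randomized smoothing [21]. The staircase is modelled on the power allocation of sparse superposition codes [22]. The lower bound for matrix–vector algorithms is in the spirit of [23], [24].

### B. Main Contributions

- With equal scale factors, we recover the signal stably from $(c_\star+\varepsilon)k$ measurements using $O(\log n)$ matrix–vector products. Below $c_\star k$, every algorithm using $o(k/\log n)$ products has squared error of order $n$ (Theorem 1).
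- With a staircase of scale factors, $(2+\varepsilon)k$ measurements suffice for every chain. The constant $2$ is optimal over all scale factors and estimators (Theorem 2).
- For the symmetric binary chain, we express $c_\star$ through Bessel functions and obtain $2.2588<c_\star<2.2596$. We also show that [1, Claim 2] fails for this chain (Section IV).

No separation between jumps is assumed.

### C. Paper Organization

Section II describes the model and Section III states the results. Section IV treats the binary chain. Section V contains the main proofs, with three arguments deferred to Appendices A–C.

### D. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. We write $P_{\mathcal V}$ and $P_{\mathcal V}^\perp$ for the projections onto a subspace $\mathcal V$ and its orthogonal complement. The letter $B$ denotes an independent standard Gaussian vector or Brownian motion. We embed $\mathbb R^n$ in $\mathbb R^{n+1}$ by appending a zero, and $\Pi$ deletes the last coordinate. Constants $C$ may change from line to line. They may depend on the prior and on other fixed parameters, but not on $n$, $k$ or the noise level.

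## II. Problem Setting

The observations are
$$Y=AS^{1/2}X+\sigma W, \tag{1}$$
under the following assumptions.

1. *Signal prior.* Let $(\Upsilon(u))_{u\in\mathbb R}$ be a stationary irreducible Markov chain on a finite set, with generator $Q$ and stationary law $\lambda$. Let $\xi(u)=f(\Upsilon(u))$ for a nonconstant real function $f$, whose values we call letters. Let $\rho_{ab}$ be the stationary rate of jumps of $\xi$ from letter $a$ to letter $b$. Time is scaled so that $\sum_{a\ne b}\rho_{ab}=1$. The signal is
$$X_i=\xi(\alpha i),\qquad i=1,\dots,n.$$
It is Markov if $f$ is injective and hidden Markov in general. The expected number of jumps of $\xi$ in $[0,\alpha n]$ is $k=\alpha n$.
2. The number of measurements is $m=\lceil ck\rceil$ for a fixed $c>0$.
3. The entries of $A\in\mathbb R^{m\times n}$ are i.i.d. $\mathcal N(0,1/m)$, the vector $W$ is standard Gaussian, and $A,W,X$ are independent.
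4. The scale factors $S=\mathrm{diag}(S_1,\dots,S_n)$ are deterministic and positive, with $\sum_iS_i=n$.

Let $\Delta=2\max|f|$, let $\Delta_0$ be the least distance between two letters, and let $q_*=\max_\upsilon|Q_{\upsilon\upsilon}|$.

A statement holds *eventually* if there are $n_0$ and $\alpha_0>0$ such that it holds whenever
$$n\ge n_0,\qquad \log^6n\le k\le\alpha_0n .$$
This covers a fixed slow chain with $m$ proportional to $n$, as in [1], as well as sublinear $k$.

### A. Posterior Mean Estimation in Gaussian Noise

Suppose that $dZ=\sqrt t\,\xi(u)\,du+dB$ is observed on the whole line. Define
$$\mathcal M(t)=\mathbb E\big(\xi(0)-\mathbb E[\xi(0)\mid Z]\big)^2,\qquad \mathcal I(t)=\frac12\int_0^t\mathcal M(t')\,dt',\qquad c_\star=\sup_{t>0}\,t\mathcal M(t). \tag{2}$$

For a block $X^\ell=(X_1,\dots,X_\ell)$ observed as $Z^\ell=\sqrt{\alpha t}\,X^\ell+B$, put
$$\mathcal M_{\alpha,\ell}(t)=\frac1\ell\,\mathbb E\|X^\ell-\mathbb E[X^\ell\mid Z^\ell]\|^2,\qquad \mathcal I_{\alpha,\ell}(t)=\frac{I(X^\ell;Z^\ell)}{\alpha\ell}.$$
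Thus $s=\alpha t$ is the signal-to-noise ratio (SNR) per entry, and $t$ is the SNR per jump.

### B. Estimators and Standard Facts

Estimators know the prior, $S$ and $\sigma$, and may be randomized. An estimator *uses $q$ products* if it is given $Y$ and accesses $A$ only through $q$ adaptively chosen products $Aw$ or $A^Tu$. Running times count real arithmetic operations, elementary functions and random draws.

We use two facts.

- **(F1)** [17] Let a random vector or process $U$ of finite energy be observed at SNR $s$ in standard Gaussian noise. The derivative in $s$ of the mutual information is half the MMSE, and the MMSE is nonincreasing in $s$. Consequently, given side information that is independent of the noise and determines an estimate $\hat U$, the conditional mutual information is at most $\frac s2\mathbb E\|U-\hat U\|^2$.
- **(F2)** [19], [20] Let $G$ be a standard Gaussian matrix. Reveal products $Gv$ and $G^Tu$ one at a time, each vector being a function of earlier products and of randomness independent of $G$. Let $\mathcal V,\mathcal U$ be the spans of the vectors $v,u$ used so far. Given these products and that randomness, $P_{\mathcal U}^\perp GP_{\mathcal V}^\perp$ has the law of $P_{\mathcal U}^\perp\tilde GP_{\mathcal V}^\perp$, where $\tilde G$ is an independent copy of $G$.

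## III. Main Results

### A. Results for Equal Scale Factors

**Theorem 1.** *We have $2\le c_\star<\infty$. Let $S$ be the identity.*

*(a) If $c>c_\star$, there is an estimator $\hat X$ using $O(\log n)$ products and $O(n\log^2n)$ further operations with the following property. Eventually, for each $\sigma\ge0$, with probability at least $1-n^{-10}$,*
$$\|\hat X-X\|^2\le Ck\sigma^2,\qquad\text{and}\qquad \hat X=X\ \text{ if }\ \sigma^2\le\frac1{C\log n}.$$

*(b) If $c<c_\star$, there is $c_0>0$ such that eventually, for each $\sigma\ge n^{-10}$, every estimator using at most $c_0k/\log n$ products satisfies*
$$\mathbb E\|\hat X-X\|^2\ge c_0n .$$

Part (b) allows unlimited computation between products. It covers AMP and gradient methods with arbitrary denoisers, but it is not a statement about all polynomial-time algorithms.

### B. Results for Designed Scale Factors

**Theorem 2.** *(a) If $c>2$, there are constants $J\in\mathbb N$ and $\Gamma>1$ such that the conclusion of Theorem 1(a) holds for the scale factors $S_i\propto\Gamma^{\lceil Ji/n\rceil}$.*

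*(b) Let $c<2$, and let $\sigma>0$ be fixed or, more generally, $\sigma^2\ge\alpha^{o(1)}$. As $\alpha\to0$ with $k\ge\log^6 n\to\infty$, uniformly over all scale factors and estimators,*
$$\mathbb E\|\hat X-X\|^2\ge k\,(n/k)^{1-c/2-o(1)} .$$

Clipping the estimates in part (a) to $[\min f,\max f]$ gives mean square error $O(k)$ at any fixed noise level. So two measurements per jump is the sharp threshold for a bounded error per jump, whatever the letters and transition rates.

## IV. Example and Comparison with the Replica Prediction

### A. Binary-Valued Markov Prior

Let $\xi$ flip between $\pm1$ at rate $1$. Then $X$ is the symmetric binary chain of [1, Sec. IV-A], with flip probability $p=(1-e^{-2\alpha})/2$. Let $K_0,K_1$ be the modified Bessel functions of the second kind.

**Proposition 3.** *For this chain,*
$$\mathcal I(t)=\frac{t\,K_0(1/t)}{K_0(1/t)+K_1(1/t)},\qquad t\mathcal M(t)=2+\frac{2\,\mathcal I(t)(\mathcal I(t)-2)}{t}, \tag{3}$$
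*and $2.2588<c_\star<2.2596$.*

*Proof.* Wonham's formula [15], as recorded in [17], gives the stationary filtering error as
$$\frac{\int_1^\infty u^{-1/2}(u-1)^{-1/2}e^{-2u/t}\,du}{\int_1^\infty u^{1/2}(u-1)^{-1/2}e^{-2u/t}\,du}.$$
The substitution $u=(1+\cosh\theta)/2$ turns this into $2K_0/(K_0+K_1)$, evaluated at $1/t$. By Duncan's theorem [25], the information rate is $t/2$ times the filtering error. This rate equals $\mathcal I(t)$ by Lemma 4(i) below. The second formula in (3) follows from $\mathcal M=2\mathcal I'$, $K_0'=-K_1$ and $K_1'(z)=-K_0(z)-K_1(z)/z$.

Write $\psi(t)=t\mathcal M(t)$. Where $\mathcal I\le2$, we have $\psi\le2$. Where $\mathcal I>2$, differentiating (3) gives
$$\psi'=\frac{2(\mathcal I-1)}{t^2}(\psi-H),\qquad H=\frac{\mathcal I(\mathcal I-2)}{\mathcal I-1}.$$
Since $H'>0$, the function $\psi-H$ has negative derivative at each of its zeros. It is positive when $\mathcal I=2$, so it changes sign at most once. At such a sign change $\psi$ is maximal and equals $H$. Hence, at any $t$ with $\mathcal I(t)>2$ and $\psi(t)<H(t)$, we have $\psi(t)<c_\star<H(t)$.

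At $t=46.06$, the series for the Bessel functions give $K_0(1/t)\approx3.946459$ and $K_1(1/t)/t\approx0.998952$. Thus $\mathcal I\approx3.63852$, $\psi\approx2.25887$ and $H\approx2.25952$. ∎

| $t$ | 1 | 10 | 46.06 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|---|
| $t\mathcal M(t)$ | 0.692 | 1.991 | 2.259 | 2.226 | 2.069 | 2 |

So $2.26k$ i.i.d. Gaussian measurements suffice for exact recovery in polynomial time, even with noise variance of order $1/\log n$.

### B. Comparison with the Single-Symbol Channel

Claim 2 of [1] identifies the MMSE per entry with that of a scalar channel in which the previous symbol is known. For the present chain, that quantity is at most $4p(1-p)\le4\alpha$, whatever the ratio $m/n$.

Take $\sigma=1$, equal scale factors and $c=1$. For every sufficiently small fixed $\alpha$, Theorem 2(b) shows that the MMSE per entry is at least $\alpha^{2/3}>4\alpha$ for all large $n$. The claim is therefore false for slow chains.

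## V. Proofs of Main Results

We first bound the denoising error at every SNR. We then transfer this bound to the linear model, and finally prove the converses.

**Lemma 4.** *(i) The mutual information between $\xi$ and its observation on $[0,R]$ at SNR $t$ is at least $R\,\mathcal I(t)$. It equals $R(\mathcal I(t)+o(1))$ as $R\to\infty$.*

*(ii) As $\alpha\to0$ and $\alpha\ell\to\infty$, we have $\mathcal I_{\alpha,\ell}\to\mathcal I$ uniformly on bounded intervals.*

*(iii) As $t\to\infty$, we have $\mathcal I(t)\ge(1-o(1))\log t$.*

*Proof.* See Appendix A. ∎

The constant $2$ comes from the next lemma.

**Lemma 5.** *Let $a\neq b$, $\ell\ge2$ and $s>0$. Let $\nu$ be uniform on $\{1,\dots,\ell-1\}$. Let $x\in\mathbb R^\ell$ have $x_i=a$ for $i\le\nu$ and $x_i=b$ for $i>\nu$. Then*
$$s\,\mathbb E\big\|x-\mathbb E[x\mid\sqrt s\,x+B]\big\|^2\le2 .$$

*Proof.* Let $\tau$ be uniform on $[0,L]$, and observe $\mathbf 1_{(\tau,L]}$ in unit white noise on $[0,L]$. Let $\mathcal E(L)$ be the MMSE in $L^2$ and $\mathcal J(L)$ the mutual information. Rescaling time turns $L$ into an SNR, so (F1) gives $\mathcal J'(L)=\mathcal E(L)/(2L)$.

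For integer $L$, revealing $\lfloor\tau\rfloor$ gives $\mathcal J(L)\le\log L+\mathcal J(1)$. Hence $\liminf_{L\to\infty}\mathcal E(L)\le2$. For any $L_0>0$, revealing $\lfloor\tau/L_0\rfloor$ gives
$$\mathcal E(L)\ge\lfloor L/L_0\rfloor\,\frac{L_0}{L}\,\mathcal E(L_0).$$
Therefore $\mathcal E(L_0)\le2$ for every $L_0$.

Now take $\theta=s(b-a)^2$ and $L=(\ell-1)\theta$, and reveal $r=\tau\bmod\theta$. Then $\tau=r+(\nu-1)\theta$ with $\nu$ uniform on $\{1,\dots,\ell-1\}$. For $2\le i\le\ell-1$, the signal equals $\mathbf 1\{i>\nu\}$ on $(r+(i-2)\theta,\,r+(i-1)\theta]$, and it is known elsewhere. The increments of the observation over these intervals are sufficient statistics. This is the discrete problem with its squared error multiplied by $s$. Its risk is therefore at most $\mathcal E(L)\le2$. ∎

**Lemma 6.** *We have $2\le c_\star<\infty$. For each $\varepsilon\in(0,1)$ there are $t_1\ge\Delta^{-2}$, $C$ and $\alpha_0>0$ with the following property. For all $\alpha\le\alpha_0$ and $t>0$, there is a block length $\ell$ with*
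$$\alpha\ell\le C,\qquad \alpha t\ell\le C\max\{\alpha t,\log^2(2+t)\}, \tag{4}$$
*such that*
$$t\mathcal M_{\alpha,\ell}(t)\le\psi_\varepsilon(t):=\begin{cases}c_\star+\varepsilon,&\Delta^{-2}\le t\le t_1,\\ 2+\varepsilon,&\text{otherwise.}\end{cases}$$

*Proof.* Put $s=\alpha t$ and $C_0=24/\Delta_0^2$.

*Step 1: large $t$.* Suppose first that $s\ge C_0\log t$. Take $\ell=1$ and round $X_1+B/\sqrt s$ to the nearest letter. The error probability is at most $2e^{-s\Delta_0^2/8}\le2t^{-3}$, so $t\mathcal M_{\alpha,1}(t)\le2\Delta^2t^{-2}$.

Suppose next that $s<C_0\log t$. Set
$$\ell_0=\lceil C_0\log t/s\rceil,\qquad L_0=s\ell_0,\qquad K=4+\lceil8\Delta^2L_0/\varepsilon\rceil,\qquad \ell=K\ell_0 .$$
Then $C_0\log t\le L_0\le2C_0\log t$, and (4) holds. It suffices to exhibit one estimator with the claimed risk.

Split the block into $K$ cells of length $\ell_0$. Let $d_i$ be the letter nearest to the average of $X^\ell+B/\sqrt s$ over cell $i$. If $d_1=d_2\ne d_{K-1}=d_K$, output the posterior mean of Lemma 5 for the pair $(d_1,d_K)$. Otherwise output $d_i$ on each cell $i$.

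Except with probability $(q_*\alpha\ell)^2+2Kt^{-3}$, the hidden chain makes at most one transition in the block and every constant cell is decoded correctly. On this event, a constant block is recovered exactly.

Consider, on the same event, a block with one jump from $a$ to $b$.

- If the first or last cell is nonconstant, the second rule is used. So whenever the first rule is used, $(d_1,d_K)=(a,b)$.
- The second rule makes an error only if the jump lies inside cell $1$, $2$, $K-1$ or $K$. In that case $s$ times the squared error is at most $\Delta^2L_0$.

A jump from $a$ to $b$ at a given position has probability at most $\alpha\rho_{ab}$. Summing over positions and pairs, and using Lemma 5, gives
$$s\ell\,\mathcal M_{\alpha,\ell}(t)\le\alpha\big[2(\ell-1)+4\ell_0\Delta^2L_0\big]+\Delta^2s\ell\big[(q_*\alpha\ell)^2+2Kt^{-3}\big].$$
Divide by $\alpha\ell=KL_0/t$ to get
$$t\mathcal M_{\alpha,\ell}(t)\le2+\frac\varepsilon2+O\Big(\frac{\log^4t}t\Big).$$
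This proves the claim for $t>t_1$ if $t_1$ is large, uniformly in $\alpha$.

*Step 2: bounds on $c_\star$.* Fix $t>t_1$. Estimating a long signal block by block gives $\mathcal M_{\alpha,n}(t)\le3/t+o(1)$ as $\alpha n\to\infty$. By (F1) and Lemma 4(ii),
$$\tfrac t2\mathcal M(2t)\le\mathcal I(2t)-\mathcal I(t)\le\tfrac32 .$$
Thus $c_\star<\infty$. Also $\mathcal I(t)\le\frac{c_\star}2\log t+C$ for $t\ge1$, so Lemma 4(iii) gives $c_\star\ge2$.

*Step 3: $t\le t_1$.* Take $\ell=\lceil R/\alpha\rceil$ for a large constant $R$, so that (4) holds. For $t<\Delta^{-2}$, use $\mathcal M_{\alpha,\ell}\le\Delta^2$. Otherwise, for $\eta\in(0,1)$,
$$\frac{\eta t}2\mathcal M_{\alpha,\ell}(t)\le\mathcal I_{\alpha,\ell}(t)-\mathcal I_{\alpha,\ell}((1-\eta)t)\le\frac{\eta\,c_\star}{2(1-\eta)}+2\sup_{[0,t_1]}|\mathcal I_{\alpha,\ell}-\mathcal I| .$$
Choose $\eta$ small, and then $R$ large and $\alpha_0$ small by Lemma 4(ii). ∎

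Let $D_s$ apply the posterior mean at SNR $s$ separately to consecutive blocks, with the length given by Lemma 6 for $t=s/\alpha$. On a final incomplete block it outputs a fixed letter. The forward–backward recursion computes $D_s$ in linear time.

**Lemma 7.** *Fix $\varepsilon\in(0,1)$ and $C_1$. Let $X'$ consist of $n'\ge n/C_1$ consecutive entries of $X$. Eventually, for each $0<s\le C_1\log^2n$,*
$$\mathbb P\Big(s\|D_s(X'+B/\sqrt s)-X'\|^2>(1+\varepsilon)^4\,\psi_\varepsilon(s/\alpha)\,\alpha n'\Big)\le\exp\Big(-\frac{k}{C\log^2n}\Big).$$

*Proof.* Write $\psi=\psi_\varepsilon(s/\alpha)$, and let $\zeta_i$ be $s$ times the squared error on block $i$. Then $\mathbb E\zeta_i\le\alpha\ell\psi$ for complete blocks. By (4), $0\le\zeta_i\le\Lambda:=C\log^2n$ for all blocks. Put $\theta=\varepsilon/\Lambda$ and $V_i=(1+\varepsilon)\theta\zeta_i$, so that $e^{\theta\zeta_i}\le1+V_i$.

Let $\mathcal F_i$ be generated by the hidden chain and the noise up to the end of block $i$. Irreducibility gives $e^{uQ}(\upsilon,\upsilon')\le(1+Ce^{-u/C})\lambda_{\upsilon'}$ for all $u\ge0$. Take $N=\lceil R'/(\alpha\ell)\rceil$ with $R'$ a large constant. For any run of at most $N$ complete blocks immediately following block $i$,
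$$\mathbb E\Big[\sum_jV_{i+j}\Bigm|\mathcal F_i\Big]\le(1+\varepsilon)\theta\psi\,\alpha\ell\sum_{j=1}^N\big(1+Ce^{-(j-1)\alpha\ell/C}\big)\le(1+\varepsilon)^2\theta\psi N\alpha\ell=:\kappa .$$
Here $N\alpha\ell=O(1)$, so $\kappa=O(\log^{-2}n)$.

As in Khasminskii's lemma, expand the product and sum over the latest index first. This gives
$$\mathbb E\Big[\prod_j(1+V_{i+j})\Bigm|\mathcal F_i\Big]\le\sum_{p\ge0}\kappa^p\le e^{(1+\varepsilon)\kappa}.$$
The complete blocks form at most $n'/(N\ell)+1$ such runs. Hence
$$\mathbb E\,e^{\theta\sum_i\zeta_i}\le C\exp\big((1+\varepsilon)^3\theta\psi\alpha n'\big),$$
and Markov's inequality finishes the proof. ∎

The next lemma needs no regularity of the denoisers.

**Lemma 8.** *Fix $0<d<c$ and $C_1$. Let $x\in\mathbb R^n$ be independent of $(A,W)$, with $\|x\|^2\le C_1n$. Suppose that for each $0<s\le2\log^2n$ there is a measurable map $\mathcal D_s$ with $\|\mathcal D_s\|^2\le C_1n$ and*
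$$\mathbb P\big(s\|\mathcal D_s(x+B/\sqrt s)-x\|^2>dk\big)\le\exp\big(-k/(C_1\log^2n)\big). \tag{5}$$
*Let $Y=Ax+\sigma W$ with $\log^{-2}n\le\sigma^2\le n$. With $O(\log n)$ products and denoiser calls, and $O(n\log^2n)$ further operations, one can compute $\hat x$ and $z$ such that eventually, with probability at least $1-n^{-10}$,*
$$\|\hat x-x\|^2\le Ck\sigma^2,\qquad\|z-x\|_\infty\le C\sigma\sqrt{\log n}.$$

*Proof.* See Appendix B. ∎

**Proof of Theorems 1(a) and 2(a).** For Theorem 1(a), choose $\varepsilon$ with $d=(1+\varepsilon)^4(c_\star+\varepsilon)<c$. Lemma 7 gives (5) for $x=X$.

For Theorem 2(a), choose $\varepsilon$ with $d=(1+\varepsilon)^4(2+2\varepsilon)<c$. Take
$$\Gamma=2\Delta^2t_1,\qquad J=\lceil2c_\star/\varepsilon\rceil,\qquad x=S^{1/2}X .$$
The scale factor equals a constant $S^{(j)}\in[\Gamma^{-J},\Gamma^J]$ on each of $J$ segments, whose lengths $n_j$ lie in $[n/(2J),2n/J]$.

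Observing $x$ at SNR $s$ amounts to observing segment $j$ of $X$ at SNR $sS^{(j)}$. Denoise each segment separately and multiply by $S^{1/2}$. For any $s$, at most one of the numbers $sS^{(j)}/\alpha$ lies in $[\Delta^{-2},t_1]$. Therefore
$$\sum_j\psi_\varepsilon(sS^{(j)}/\alpha)\,\alpha n_j\le(2+\varepsilon)k+2c_\star k/J\le(2+2\varepsilon)k .$$
Lemma 7 and a union bound over the segments give (5).

In both cases, apply Lemma 8. If $\sigma^2\le1/(C\log n)$ with $C$ large, rounding $S^{-1/2}z$ to the nearest letters returns $X$. Otherwise output $S^{-1/2}\hat x$.

Two ranges of $\sigma$ remain. If $\sigma^2<\log^{-2}n$, first add noise to reach that level, at which recovery is exact. If $\sigma^2>n$, output zero. ∎

**Proof of Theorem 2(b).** Let $\mathcal R=\mathbb E\|\hat X-X\|^2<\infty$, and let $\hat\xi=\hat X_i$ on $(\alpha(i-1),\alpha i]$. On this interval $\mathbb P(\xi(u)\ne X_i)\le\alpha$. Hence, in $L^2[0,k]$,
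$$\mathbb E\|\hat\xi-\xi\|^2\le2\alpha(\mathcal R+\Delta^2k).$$

Let $Z$ be an observation of $\xi$ on $[0,k]$, with fresh noise, at SNR $t=n/(\mathcal R+\Delta^2k)$. We have $\mathbb E\|AS^{1/2}X\|^2\le\Delta^2n$. Lemma 4(i), the Gaussian capacity bound and (F1) give
$$k\,\mathcal I(t)\le I(\xi;\hat X)+I(\xi;Z\mid\hat X)\le\frac m2\log\Big(1+\frac{\Delta^2n}{m\sigma^2}\Big)+k .$$
Thus $\mathcal I(t)\le(c/2+o(1))\log(1/\alpha)$. By Lemma 4(iii), $t\le\alpha^{-c/2-o(1)}$, which means
$$\mathcal R+\Delta^2k\ge k\,\alpha^{-(1-c/2)+o(1)}.$$
Since $c<2$, the term $\Delta^2k$ is negligible. ∎

Theorem 1(b) is proved in Appendix C.

## Appendix A: Proof of Lemma 4

For a process $U$ on $[0,R]$ that is a function of $\xi$, let $\mathsf I_U(t)$ be the information about $\xi$ in an observation of $U$ at SNR $t$.

(i) By (F1), $\mathsf I_\xi(t)=\frac R2\int_0^t\mathcal M_R(t')\,dt'$, where $\mathcal M_R$ is the time-averaged MMSE given the observation on $[0,R]$. Clearly $\mathcal M_R\ge\mathcal M$. Stationarity and martingale convergence give $\mathcal M_R\to\mathcal M$ pointwise. By bounded convergence, $\mathsf I_\xi/R\to\mathcal I$ uniformly on bounded intervals.

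(ii) Let $R=\alpha\ell$ and $\xi_\alpha(u)=\xi(\alpha\lceil u/\alpha\rceil)$. Then $\mathsf I_{\xi_\alpha}=R\,\mathcal I_{\alpha,\ell}$ and $\mathbb E\|\xi-\xi_\alpha\|^2\le\Delta^2\alpha R$.

For two such processes $U,V$, observe $V$ at SNR $t/(1-\eta)$ and $U-V$ at SNR $t/\eta$, with independent noises. Combining these with weights $\sqrt{1-\eta}$ and $\sqrt\eta$ gives an observation of $U$ at SNR $t$. Information is subadditive over conditionally independent observations, so (F1) gives
$$\mathsf I_U(t)\le\mathsf I_V(t)+\frac{t\eta}{2(1-\eta)}\mathbb E\|V\|^2+\frac t{2\eta}\mathbb E\|U-V\|^2 .$$
Take $\eta=\sqrt\alpha$ and apply this to $\xi,\xi_\alpha$ in both orders. We obtain $|\mathsf I_\xi(t)-\mathsf I_{\xi_\alpha}(t)|\le Ct\sqrt\alpha\,R$, and (ii) follows.

(iii) Let $w=\log^2t/t$, $h=w\log t$ and $X_i'=\xi(ih)$. Let $\tilde X_i$ be the letter nearest to $(Z(ih+w)-Z(ih))/(w\sqrt t)$. For large $t$,
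$$\mathbb P(\tilde X_i\ne X_i')\le w+2e^{-\Delta_0^2\log^2t/8}\le2w .$$
Fano's inequality gives $H(X_i'\mid\tilde X_i)=O(h)$.

Put $p_\upsilon=\mathbb P(\xi(h)\ne f(\upsilon)\mid\Upsilon(0)=\upsilon)$. Then $p_\upsilon\le q_*h$ and $\sum_\upsilon\lambda_\upsilon p_\upsilon=h+O(h^2)$. The entropy rate of $X'$ is therefore at least
$$H(X_1'\mid\Upsilon(0))\ge\sum_\upsilon\lambda_\upsilon p_\upsilon\log(1/p_\upsilon)\ge(1-o(1))\,h\log t .$$
By (i) and data processing, $h\,\mathcal I(t)\ge(1-o(1))h\log t-O(h)$. ∎

## Appendix B: Proof of Lemma 8

Let $\bar x=(x,\sqrt m\,\sigma)\in\mathbb R^{n+1}$. The matrix $[\sqrt mA,\,W]$ is standard Gaussian. For any $\hat x\in\mathbb R^n$, it maps $\bar x-\hat x$ to $\sqrt m(Y-A\hat x)$, which is computable with one product.

Choose $\varepsilon\in(0,c/3)$ with
$$\gamma:=\frac{(1+\varepsilon)^3d}{c-3\varepsilon}<1,$$
and put $T=\lceil3\log n/\log(1/\gamma)\rceil$. From the rows of the Gaussian matrix, form the following disjoint submatrices:

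- $G$, with $m_0=\lfloor(c-2\varepsilon)k\rfloor$ rows;
- $G_0,\dots,G_{T-1}$, with $m'=\lfloor\varepsilon k/T\rfloor$ rows each;
- $G_*$, with $m_*=\lfloor\varepsilon k\rfloor$ rows.

**The algorithm.** Start from $\hat x_0=0$ and write $e_j=\bar x-\hat x_j$. For $j=0,\dots,T-1$:

1. Apply Gram–Schmidt to $Ge_0,\dots,Ge_j$, obtaining $u_0,\dots,u_j$.
2. Apply Gram–Schmidt to $G_je_0,\dots,G_je_j$. Let $\hat\mu\in\mathbb R^{j+1}$ be the coordinates of $G_je_j/\sqrt{m'}$ in this basis, rounded to multiples of $1/n$. Put $\tau=\|\hat\mu\|/\sqrt{m_0}$ and $s=1/((1+\varepsilon)\tau^2)$.
3. With a fresh standard Gaussian vector $B_j$, set
$$z_j=\hat x_j+m_0^{-1/2}\sum_{i\le j}\hat\mu_i\,\Pi G^Tu_i+\sqrt\varepsilon\,\tau B_j .$$
4. Set $\hat x_{j+1}=\mathcal D_s(z_j)+\omega_j$, where $\omega_j$ is fresh and uniform in the ball of radius $1/n$. If $s$ is undefined or out of range, use $0$ in place of $\mathcal D_s(z_j)$.

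Output $\hat x=\hat x_T$ and $z=\hat x_T+\Pi G_*^TG_*e_T/m_*$.

The cost is as claimed. The perturbations $\omega_j$ make the $e_j$ linearly independent almost surely. Eventually we always have
$$1\le m\sigma^2\le\|e_j\|^2\le Cn^2 .$$
Below, "with high probability" means with probability at least $1-n^{-20}$.

**Step 1: Gaussian representation.** Let $v_0,v_1,\dots$ be the Gram–Schmidt basis of $e_0,e_1,\dots$, and let $\mathcal V_i=\mathrm{span}(v_0,\dots,v_i)$. Condition on $x$, on the rows outside $G$ and on the internal randomness. Reveal $Gv_0,G^Tu_0,Gv_1,G^Tu_1,\dots$ in this order.

The vector $u_i$ is the normalized component of $Gv_i$ orthogonal to $u_0,\dots,u_{i-1}$. By (F2), the length $\chi_i$ of this component satisfies $\chi_i^2\sim\chi^2_{m_0-i}$. Since $u_i\perp Gv_l$ for $l<i$, a second use of (F2) gives
$$G^Tu_i=\chi_iv_i+P^\perp_{\mathcal V_i}g_i .$$
Complete $g_i$ on $\mathcal V_i$ with auxiliary Gaussian variables. Then $g_i$ is standard Gaussian in $\mathbb R^{n+1}$ given everything revealed before it. In particular, the $g_i$ are i.i.d. and independent of $x$, and $\|P_{\mathcal V_i}g_i\|^2\sim\chi^2_{i+1}$. Hence, with high probability, for all $i<T$,
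$$m_0^{-1/2}G^Tu_i=v_i+m_0^{-1/2}g_i+r_i,\qquad\|r_i\|^2\le C\log n/k. \tag{6}$$

**Step 2: the coefficients.** Fix $j$. Put $V=[v_0,\dots,v_j]$ and $\mu=V^Te_j$, so that $e_j=V\mu$.

The matrix $G_j$ is independent of $e_0,\dots,e_j$, so $G_jV$ is standard Gaussian given these vectors. By the Bartlett decomposition, its triangular QR factor $R$ has independent entries. They are standard Gaussian above the diagonal, and $R_{ii}^2\sim\chi^2_{m'-i}$ for $0\le i\le j$.

The matrix $[e_0,\dots,e_j]$ is $V$ times an upper triangular matrix with positive diagonal. Hence $\hat\mu$ is the rounding of $R\mu/\sqrt{m'}$. With high probability, every coordinate of $R\mu/\sqrt{m'}-\mu$ is at most $C\|\mu\|\sqrt{\log n/m'}$ in absolute value. Therefore
$$\|\hat\mu-\mu\|^2\le C\|e_j\|^2\log^3n/k. \tag{7}$$

Let $\Omega_j$ be the event that (7) holds and that (6) holds for $i\le j$. On $\Omega_j$ we have $\|\hat\mu\|=(1+o(1))\|e_j\|$, and so $s\le2/\sigma^2\le2\log^2n$. On this event $\hat\mu$ also lies in a deterministic set of $e^{O(\log^2n)}$ grid points, each with $s$ in range. Finally,
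$$z_j=x+m_0^{-1/2}\sum_{i\le j}\hat\mu_i\Pi g_i+\sqrt\varepsilon\,\tau B_j+\delta,\qquad\|\delta\|^2\le C\tau^2\log^3n, \tag{8}$$
where $\delta=\Pi\big(V(\hat\mu-\mu)+\sum_i\hat\mu_ir_i\big)$. The vector $B_j$ is independent of $(x,\hat\mu,\delta,g_0,\dots,g_j,\mathbf 1_{\Omega_j})$.

**Step 3: the denoiser succeeds.** Say that the denoiser fails at $z'$ if $s\|\mathcal D_s(z')-x\|^2>dk$.

For a deterministic point $b$ of the grid set, consider (8) with $\hat\mu$ replaced by $b$ (also in $\tau$ and $s$) and with $\delta=0$. The noise is then exactly $\mathcal N(0,s^{-1}\mathrm{Id})$ and is independent of $x$. Let $p_b$ be the failure probability for this input, given $x,g_0,\dots,g_j$. By (5),
$$\mathbb Ep_b\le e^{-k/(C_1\log^2n)}.$$

For any measurable set $F$ and vector $a$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$\mathbb P(B+a\in F)\le e^{\|a\|^2/2}\,\mathbb P(B\in F)^{1/2}.$$
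Apply this to $B_j$ with $a=\delta/(\sqrt\varepsilon\tau)$. Since $k\ge\log^6n$,
$$\mathbb P(\text{failure at }z_j,\ \Omega_j)\le e^{C\log^3n}\sum_b\mathbb E\sqrt{p_b}\le\exp\Big(C\log^3n-\frac k{2C_1\log^2n}\Big)\le n^{-20}.$$

**Step 4: conclusion.** On $\Omega_j$, if the denoiser does not fail, then
$$\|\mathcal D_s(z_j)-x\|^2\le(1+\varepsilon)dk\,\frac{\|\hat\mu\|^2}{m_0}\le\frac\gamma{1+\varepsilon}\|e_j\|^2 .$$
Since $\|\omega_j\|\le\|e_j\|/n$, it follows that
$$\|e_{j+1}\|^2\le\gamma\|e_j\|^2+m\sigma^2 .$$
Iterating gives $\|e_T\|^2\le Ck\sigma^2$.

The matrix $G_*$ is independent of $e_T$. Given $e_T$, each coordinate of $z-x$ is an average of $m_*$ independent centered variables with subexponential norm at most $C\|e_T\|$. By Bernstein's inequality, with high probability,
$$\|z-x\|_\infty\le C\|e_T\|\sqrt{\log n/m_*}.$$
A union bound over the $O(\log n)$ exceptional events completes the proof. ∎

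## Appendix C: Proof of Theorem 1(b)

We show that, until it has found a good estimate, the algorithm learns little beyond what one Gaussian channel reveals. That channel is too weak to provide such an estimate.

We may assume that the estimator is deterministic and that $\sigma=n^{-10}$, since larger noise can be simulated. As $c<c_\star$, we can choose $0<t_0<t'$ and $\eta\in(0,1)$ with
$$D:=\frac{(1+\eta)c}{(1-\eta)^2t_0}<\mathcal M(t').$$
Put $s_0=\alpha t_0$, $r=\lfloor c_0k/\log n\rfloor+1$, $G=[\sqrt mA,\,W]$ and $\bar x=(X,\sqrt m\,\sigma)$.

**Step 1: normal form.** Let $\mathcal U\subset\mathbb R^m$ be the current span of the left queries. Let $\mathcal W_j\subset\mathbb R^n$ be the span of the first $j$ right queries. By granting extra products, we may assume that the algorithm runs in rounds $j=0,\dots,r$, each with three steps.

1. For $j\ge1$, it chooses a unit vector $w_j\perp\mathcal W_{j-1}$ and receives $h_j=P^\perp_{\mathcal U}Gw_j$. For $j=0$, it receives $h_0=G\bar x=\sqrt mY$.
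2. It makes the left query $u=h_j/\|h_j\|$.
3. It makes one more left query, with a unit vector $u\perp\mathcal U$ of its choice.

A left query returns $P_j\Pi G^Tu$, where $P_j$ projects onto the orthogonal complement of $\mathcal W_j$ in $\mathbb R^n$. The omitted components of all products are computable from earlier answers, so one round simulates one original product. We choose $w_r$ so that $\hat X\in\mathcal W_r$.

Put $x_j=P_jX$, $e_j=(x_j,\sqrt m\,\sigma)$ and $E_j=\|e_j\|^2\in[n^{-20},n^2]$. After step 2 of round $j$, the matrix $G$ maps $\mathrm{span}(\bar x,\mathcal W_j)$ into $\mathcal U$. The squared distance from $w_j$ to $\mathrm{span}(\bar x,\mathcal W_{j-1})$ is $E_j/E_{j-1}$. Thus (F2) gives
$$h_0=\sqrt{E_0}\,\gamma_0,\qquad h_j=\sqrt{E_j/E_{j-1}}\,\gamma_j,$$
where, given $X$ and the earlier answers, $\gamma_j$ is standard Gaussian in $\mathcal U^\perp$.

Likewise, the answer to a left query has conditional law
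$$\mathcal N\big(a\,x_j,\ P_j-x_jx_j^T/E_j\big),\qquad a=\langle u,Ge_j\rangle/E_j. \tag{9}$$
In step 3, $a=0$. In step 2, write $a=a_j$. Then $a_0=\|h_0\|/E_0$. For $j\ge1$, the identity $e_j=e_{j-1}-\langle w_j,X\rangle w_j$ gives $a_j=-\langle w_j,X\rangle\|h_j\|/E_j$. With the convention $1/E_{-1}=0$, both cases give
$$a_j^2=\|\gamma_j\|^2\big(1/E_j-1/E_{j-1}\big). \tag{10}$$

**Step 2: coupling.** Let $N=\lceil(r+1)/\eta\rceil$ and $Z=(Z_1,\dots,Z_N)$, where $Z_l=\sqrt{s_0/N}\,X+B_l$. Then $Z$ is equivalent to one observation of $X$ at SNR $s_0$. We generate the answers jointly with $Z$.

In steps 1 and 3, draw the answer from its conditional law with fresh randomness. In step 2 of round $j$, take the next
$$N_j=\Big\lfloor\frac{Na_j^2}{(1-\eta)s_0}\Big\rfloor+1$$
unused components of $Z$, and *stop* if too few remain. Their sum divided by $\sqrt{N_j}$ is $\bar Z=a'X+\bar B$, with $a'=\sqrt{N_js_0/N}$. Here $\bar B$ is standard Gaussian given $X$ and the earlier answers. The ratio $\kappa=a_j/a'$ satisfies $\kappa^2\le1-\eta$.

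Let $y_j=x_j/\|x_j\|$, or any unit vector in the range of $P_j$ if $x_j=0$. Return
$$(P_j-y_jy_j^T)\big(\kappa\bar Z+\sqrt{1-\kappa^2}\,B\big)+\Big(a_j\|x_j\|+\sqrt{m\sigma^2/E_j}\;g\Big)y_j, \tag{11}$$
with fresh standard Gaussians $B\in\mathbb R^n$ and $g\in\mathbb R$. This answer has the law (9). So, up to the stop, we have generated a run of the algorithm with the correct law.

Let $\jmath$ be the last round entered. With probability $1-o(1)$, all $\|\gamma_j\|^2$ are at most $(1+\eta)ck$. On this event, if a stop occurs, summing (10) gives
$$N<\sum_{j\le\jmath}N_j\le\frac{N(1+\eta)ck}{(1-\eta)s_0E_\jmath}+\eta N,$$
that is, $E_\jmath<Dn$. If no stop occurs, then $\|x_\jmath\|\le\|X-\hat X\|$. Therefore
$$\mathbb E\|x_\jmath\|^2\le Dn+\mathbb E\|\hat X-X\|^2+o(n). \tag{12}$$

**Step 3: the run adds little information to $Z$.** Let $\mathcal T$ list, in order, the answers and the counts $\min(N_j,N+1)$ up to the stop. Append the numbers $\langle w_j,X\rangle$ for $1\le j\le\jmath$, rounded to integers. We claim that
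$$I(X;\mathcal T\mid Z)\le Cr\log n. \tag{13}$$

By the chain rule, it suffices to show that each of the $O(r)$ items contributes $O(\log n)$. This is clear for the discrete items, which take $n^{O(1)}$ values.

For each other item, we give $n^{O(1)}$ reference laws determined by $Z$ and the earlier items. We show that the law of the item, given also $X$, is within expected relative entropy $O(\log n)$ of the nearest one. Comparison with the uniform mixture of the reference laws then gives the required bound.

*The item $h_j$.* Its law is $\mathcal N(0,\vartheta P_{\mathcal U}^\perp)$ with $\vartheta\in[n^{-22},n^2]$. Rounding $\vartheta$ to a geometric grid of ratio $1+1/n$ costs relative entropy $O(m/n^2)$.

*The answer (11).* Round $\kappa$ toward zero to a multiple $\tilde\kappa$ of $1/n$, and use the reference law
$$\mathcal N\big(\tilde\kappa P_j\bar Z,\ (1-\tilde\kappa^2)P_j\big).$$
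The counts and $Z$ determine $\bar Z$. Orthogonally to $y_j$, the relative entropy is at most $C(1+\|\bar Z\|^2/n^2)$. Along $y_j$, the means differ by
$$-\kappa\langle\bar B,y_j\rangle+(\kappa-\tilde\kappa)\langle\bar Z,y_j\rangle,$$
and the true and reference variances lie in $[n^{-22},1]$ and $[\eta,1]$ respectively. Given $X$ and the earlier items, $\langle\bar B,y_j\rangle$ is standard Gaussian and $\|\bar Z\|^2$ has mean $O(n)$. The expected relative entropy is therefore $O(\log n)$.

*The answer in step 3.* The same calculation applies with $\kappa=0$ and mean zero. This proves (13).

**Step 4: conclusion.** The rounded coefficients give a $\mathcal T$-measurable estimate of $X$ with squared error at most $\|x_\jmath\|^2+r$. Let $Z'$ be a further observation of $X$, with fresh noise, at SNR $\alpha(t'-t_0)$. By Lemma 4(ii),
$$I(X;Z'\mid Z)=k\big(\mathcal I_{\alpha,n}(t')-\mathcal I_{\alpha,n}(t_0)\big)\ge\frac{k(t'-t_0)}2\big(\mathcal M(t')-o(1)\big).$$
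By (13) and (F1),
$$I(X;Z'\mid Z)\le I(X;\mathcal T\mid Z)+I(X;Z'\mid Z,\mathcal T)\le Cr\log n+\frac{\alpha(t'-t_0)}2\big(\mathbb E\|x_\jmath\|^2+r\big).$$
Combining these bounds with (12) gives
$$\frac1n\,\mathbb E\|\hat X-X\|^2\ge\mathcal M(t')-D-Cc_0-o(1),$$
where $C$ does not depend on $c_0$. For small $c_0$, the right side eventually exceeds $c_0$. ∎

## References

[1] L. V. Truong, "Replica analysis of the linear model with Markov or hidden Markov signal priors," arXiv:2009.13370.

[2] G. Reeves, J. Xu, and I. Zadik, "All-or-nothing phenomena: From single-letter to high dimensions," in *Proc. IEEE CAMSAP*, 2019.

[3] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," arXiv:1301.6791.

[4] M. Genzel, M. März, and R. Seidel, "Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery," arXiv:2001.09952.

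[5] S. Xu and Z. Fan, "Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements," arXiv:1905.06097.

[6] P. Schniter, "Turbo reconstruction of structured sparse signals," in *Proc. CISS*, 2010.

[7] J. Kang, H. Jung, H.-N. Lee, and K. Kim, "Bernoulli-Gaussian approximate message-passing algorithm for compressed sensing with 1D-finite-difference sparsity," arXiv:1408.3930.

[8] D. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," arXiv:1111.1041.

[9] C. Metzler, A. Maleki, and R. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, 2016.

[10] Y. Ma, C. Rush, and D. Baron, "Analysis of approximate message passing with a class of non-separable denoisers," arXiv:1705.03126.

[11] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950.

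[12] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923.

[13] L. Shue, B. D. O. Anderson, and F. De Bruyne, "Asymptotic smoothing errors for hidden Markov models," *IEEE Trans. Signal Process.*, 2000.

[14] I. Kaddouri and M. Ndaoud, "Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models," arXiv:2610.09123.

[15] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control*, 1965.

[16] Y.-C. Yao, "Estimation of noisy telegraph processes: Nonlinear filtering versus nonlinear smoothing," *IEEE Trans. Inf. Theory*, 1985.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

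[19] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[20] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[21] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," in *Proc. ICML*, 2019.

[22] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[23] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[24] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[25] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.
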